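\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{The Showcase Showdown game played in rotation: equilibrium for any number of players}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $n$-player \emph{Showcase Showdown} with uniform spins and bound $1$, when the players spin once per turn, in rotation, and see all the totals. For every $n$ the game has a subgame-perfect equilibrium which is unique, except for decisions taken exactly at a threshold. Only the current leader ever stops, and his threshold lies between two explicit look-ahead thresholds. For a constant prize we solve the two-player game in closed form and find the winning probability of every seat up to $o(n^{-2})$.
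\end{abstract}

\section{Introduction}

In the Showcase Showdown, a segment of ``The Price is Right'', contestants spin a wheel, add up the results, and try to come closest to one dollar without passing it. Each of them finishes before the next one begins. Coe and Butterworth \cite{Coe} found the optimal stopping rules, and Tenorio and Cason \cite{Tenorio} compared the equilibrium with observed play.

Continuous versions with at most two spins were treated by Kaynar \cite{Kaynar} and Swenson \cite{Swenson}. Sakaguchi \cite{Sakaguchi} compared several kinds of information in related two-player games with two draws.

With unlimited spins, Mazalov and Ivashko \cite{Mazalov} solved the game in which nobody sees the other totals. The sequential game was solved by Seregina, Ivashko and Mazalov \cite{Seregina}; see also Zhao \cite{Zhao}. Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz \cite{Bayon} computed the winning probability of each player in the sequential game, and equilibria of three games without information. In all these games with unlimited spins a player learns nothing about his rivals while he plays. His problem is one-dimensional, and the one-stage look-ahead rule solves it.

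The last problem proposed in \cite[Section 7]{Bayon} is the game in which the players spin once per turn, in rotation, with everything in view. To our knowledge it has not been solved, even for two players. It has three new features. The state contains all the totals, and there is no last player from whom to start a backward induction. A player who is behind might stop, hoping that the leader will be driven over the bound by fear of the others. Finally, a player who spins keeps the right to answer if he is overtaken, so the look-ahead rule is no longer optimal. General existence theorems such as \cite{HeSun} give neither the form of an equilibrium nor its uniqueness, and uniqueness can fail even in tractable stopping games \cite{Hobson}.

We solve this game for uniform spins, bound $1$ and any number of players. The main results are the following.
\begin{itemize}
\item[(A)] There is a subgame-perfect equilibrium in pure Markov strategies. It is unique among all randomized, history-dependent equilibria, except for decisions exactly at a threshold. Only the leader stops. His threshold is the fixed point of a contraction, and lies between the look-ahead thresholds against his actual rivals and against one more rival, tied with him. The prize may be any bounded, positive, continuous, non-decreasing function of the winning total (Theorem \ref{thm:main}).
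\item[(B)] For two players and a constant prize, the threshold and the value are explicit. The first player wins with probability about $0.477$, against $0.425$ in the sequential game (Proposition \ref{prop:two}).
\item[(C)] For a constant prize, seat $i$ wins with probability $1/n+\varphi(i/n)/n^2+o(n^{-2})$, for an explicit increasing function $\varphi$ (Theorem \ref{thm:seats}). Every seat can secure $1/n-e/(2n(n+1))$ against a coalition of all the others (Proposition \ref{prop:secure}).
\end{itemize}

The central fact is Lemma \ref{lem:key}: under rotation, the right to answer counts for less, in the decision to spin, than one additional rival. It produces a set of positions that equilibrium play never leaves, and this set takes the place of the last player. The idea of an absorbing look-ahead region comes from the monotone case of optimal stopping \cite{CRS}, and the weighted norm in Section 5 is a device of Bielecki \cite{Bielecki}.

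Section 2 describes the game and Section 3 introduces the two look-ahead thresholds. Section 4 solves the endgame, and Section 5 the whole game. Section 6 deals with the winning probabilities, and Section 7 lists some open questions.

\section{The Showcase Showdown game in rotation}

Players $A_1,\dots,A_n$, with $n\geq2$, start with total $0$ and take turns in this cyclic order. On his turn a player either \emph{stops}, which freezes his total, or \emph{spins}, which adds to it an independent uniform number in $[0,1]$. A player whose total exceeds $1$ is eliminated. Only the \emph{active} players, those neither stopped nor eliminated, take turns. All moves and totals are public.

When nobody is active, the stopped player with the highest positive total $x$ wins and receives $w(x)$. The others receive $0$. The \emph{prize} $w:[0,1]\to[0,1]$ is continuous, non-decreasing and positive on $(0,1]$; the game proposed in \cite{Bayon} is the case $w\equiv1$. So that all subgames are defined, a tie goes to the player who stopped first. We discard the null events that a spin equals $0$ or a total equals $1$.

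Strategies may be randomized and may depend, in a Borel way, on the whole history. By \emph{equilibrium} we mean a profile which is a Nash equilibrium after every history.

A \emph{position} is a triple $(c;x,\y)$. Here $c$, the \emph{bar}, is the highest total of a stopped player, or $0$ if there is none. The number $x$ is the total of the mover, and $\y=(y_1,\dots,y_m)$ lists the totals of his active \emph{rivals} in order of play. We put $\max\emptyset=0$. The \emph{level} of the position is $\ell=\max\{c,x,\max\y\}$, and the mover \emph{leads} if
\[
x>c\quad\text{and}\quad x\geq\max\y .
\]
The \emph{leader's rule} is to stop if and only if one leads. If everybody follows it, the level never decreases, and the final level is the winning total.

It is convenient to draw all the spins in advance. The \emph{free path} of a player is the sequence of totals he would have if he never stopped. The free paths are independent, and the unused spins are always independent of the play so far. A free path has at most $e$ spins on average, so the length of the game is bounded by an integrable variable that does not depend on the strategies. Hence a profile is an equilibrium as soon as no deviation at a single move is profitable.

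\section{Look-ahead thresholds}

For $0\leq y\leq x\leq1$ put
\[
q(y,x)=1-(1-x)e^{x-y}.
\]
The distributional part of the next lemma is well known; see \cite[Lemma 2]{Bayon}.

\begin{lem}\label{lem:q}
A free path started at $y$ has density $(t-y)^{k-1}/(k-1)!$ at $t\in(y,1)$ after $k$ spins. It misses $(x,1]$ with probability $q(y,x)$. If it enters that interval, its first total there is uniform and independent of the number of spins used. For $x>0$, the function $q(y,x)$ is positive and non-decreasing in $y$, and $\partial_x\log q(y,x)$ is at least $1$ and non-increasing in $y$.
\end{lem}

\begin{proof}
The density is that of a sum of $k$ uniform variables. The path lies in $[y,x]$ after $k\geq0$ spins with probability $(x-y)^k/k!$, and then its next total has density $1$ on $(x,1]$. Summing over $k$ gives the next two assertions. The rest follows from
\[
\partial_x\log q(y,x)=\frac{x}{e^{y-x}-1+x},
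\]
whose denominator lies in $(0,x]$ and increases with $y$.
\end{proof}

For $x\geq\max\y$ define
\[
H_\y(x)=w(x)\prod_{j=1}^m q(y_j,x).
\]
This is the payoff of a player who stops at $x$ if each rival then spins until he passes $x$ or is eliminated. Whatever the others do, a mover who spins once and stops at his next turn obtains at least
\begin{equation}\label{eq:guar}
\int_\ell^1H_\y(t)\,dt>0 .
\end{equation}

We call a pair $(x,\y)$, with $x>0$ and $x\geq\max\y$, \emph{safe} if
\[
H_\y(x)\geq\int_x^1H_\y(t)\,dt .
\]
We say that a list $\y'$ is \emph{weaker} than $\y$ if it is obtained from $\y$ by deleting, increasing and reordering entries.

\begin{lem}\label{lem:mono}
Let $(x,\y)$ be safe. If $x'\geq x$, and $\y'$ is weaker than $\y$ with $\max\y'\leq x'$, then $(x',\y')$ is safe. Moreover, if $\y\neq\emptyset$ then $x>1/3$.
\end{lem}

\begin{proof}
The pair $(x',\y)$ is safe because $H_\y$ is non-decreasing. By Lemma \ref{lem:q}, $H_{\y'}(t)/H_{\y'}(x')\leq H_\y(t)/H_\y(x')$ for $t\geq x'$, which proves the first claim. If $\y\ne\emptyset$, it follows that $(x,(x))$ is safe. Since $w$ is non-decreasing and $q(x,x)=x$, this gives
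\[
x\geq\int_x^1q(x,t)\,dt=3-2x-e^{1-x}.
\]
Thus $e^a/a\geq3$ for $a=1-x$, unless $x=1$. As $e^a/a$ decreases on $(0,1]$ and $e^{2/3}<2$, we get $a<2/3$.
\end{proof}

The two look-ahead thresholds are
\[
\theta(\y)=\inf\{x:(x,\y)\text{ is safe}\},\qquad
\theta^+(\y)=\inf\{x:(x,(x,\y))\text{ is safe}\}.
\]
In the second one an imaginary rival, tied with the mover, has been added. By Lemma \ref{lem:mono} and continuity, for $x>0$ the two conditions are equivalent to $x\geq\theta(\y)$ and $x\geq\theta^+(\y)$ respectively, and $\max\y\leq\theta(\y)\leq\theta^+(\y)<1$. If $w\equiv1$ and $\y$ consists of $m$ zeros, $\theta(\y)$ is the threshold $\theta_{m+1}$ of the sequential game \cite[Lemma 3]{Bayon}.

\section{The endgame}

A position $(c;x,\y)$ with level $\ell$ is \emph{settled} if $(\ell,(x,\y))$ is safe. The list here contains all the active players, the mover included. If the mover leads, the position is settled exactly when $x\geq\theta^+(\y)$.

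Every move weakens the list of active players, and only the elimination of a leading mover can lower the level. By Lemma \ref{lem:mono}, a settled position therefore remains settled after any other move. In particular it remains so under the leader's rule.

\begin{lem}\label{lem:key}
There is $\eta>0$, depending only on $n$ and $w$, with the following property. If a leading mover spins at a settled position $(c;x,\y)$, and afterwards everybody follows the leader's rule, his expected payoff is at most $H_\y(x)-\eta$.
\end{lem}

\begin{proof}
Call the mover $B$. Condition on his free path, and let $t<1$ be his total after $k\geq1$ spins. Let $\mathcal E$ be the event that he stops after exactly $k$ spins and wins. Put $\rho=q(x,t)$ and $d=t-x$.

On $\mathcal E$ at most $(k-2)_+$ rivals stop. Indeed, between the first two turns of $B$, each rival moves with a total at most $x$, and does not lead. Between any two consecutive turns of $B$ at most one rival stops, because he raises the bar at least to the totals of those who have yet to move. After the $k$-th spin, a rival who stopped would beat $B$.

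On $\mathcal E$, the rivals who stop do so at totals in $(x,t)$, and the others are eliminated without entering $(t,1]$. The unused spins of the stopped rivals are independent of the play. Hence, given $\mathcal E$, the free paths of all the rivals miss $(t,1]$ with probability at least $\rho^{(k-2)_+}$, by Lemma \ref{lem:q}. Without conditioning on $\mathcal E$ that probability is $\prod_jq(y_j,t)$. Therefore
\[
P(\mathcal E\mid\text{free path of }B)\leq\rho^{-(k-2)_+}\prod_jq(y_j,t).
\]
Summing over $k$, the payoff of $B$ is at most $\int_x^1H_\y(t)g(x,t)\,dt$, where
\[
g(x,t)=\sum_{k\geq1}\frac{d^{k-1}}{(k-1)!}\,\rho^{-(k-2)_+}
=1+d+\frac{d^2}{\rho}\cdot\frac{e^z-1-z}{z^2},\qquad z=\frac d\rho .
\]

We claim that $g(x,t)<\rho/x$ for $d>0$. Expanding the exponential,
\begin{equation}\label{eq:rho}
\rho=x+\sum_{k\geq1}(k-1+x)\frac{d^k}{k!}\geq x(1+d)+\frac{1+x}{2}\,d^2 .
\end{equation}
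Since $x>1/3$ by Lemma \ref{lem:mono}, we have $\rho-d\geq(1-2d+2d^2)/3>0$. Thus $z\leq1$ and $z\leq3d$, so
\[
\frac{e^z-1-z}{z^2}\leq\frac12+\Big(e-\frac52\Big)z<\frac23(1+d).
\]
Using \eqref{eq:rho} twice,
\[
g(x,t)<1+d+\frac{2d^2}{3x}\leq1+d+\frac{(1+x)d^2}{2x}\leq\frac\rho x ,
\]
as claimed. Since $(x,(x,\y))$ is safe, it follows that
\[
\int_x^1H_\y(t)g(x,t)\,dt<\frac1x\int_x^1H_{(x,\y)}(t)\,dt\leq\frac1xH_{(x,\y)}(x)=H_\y(x).
\]
For each $m<n$, the pairs $(x,\y)$ with $(x,(x,\y))$ safe form a compact set if we allow $x=1$. The difference between the two ends of the last display is continuous on this set, and equals $w(1)>0$ when $x=1$. So it has a positive minimum.
\end{proof}

\begin{prop}\label{prop:end}
In every equilibrium, the leader's rule is followed at every settled position.
\end{prop}

\begin{proof}
We use induction on the number $N$ of active players, the case $N=0$ being empty. Consider a settled position with $N$ active players. If the mover stops, the leader's rule is followed from then on, by the induction hypothesis. So stopping gives him $H_\y(x)$ if he leads, and $0$ otherwise. By \eqref{eq:guar}, a mover who does not lead spins.

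Let $x_0\in[0,1]$ be the least number such that, at all histories ending in a settled position with $N$ active players, a leading mover with total greater than $x_0$ stops with probability one. Suppose that a leading mover with $x>x_0-\eta/2$ spins at such a position. With probability at most $\eta/2$ he lands in $(x,x_0]$. Otherwise either he is eliminated, or the level exceeds $x_0$ and the leader's rule is followed to the end. By Lemma \ref{lem:key} he obtains at most $H_\y(x)-\eta/2$, so he must stop. The minimality of $x_0$ now forces $x_0=0$.
\end{proof}

This is enough to control the payoff from stopping at every position.

\begin{lem}\label{lem:stop}
Consider a profile in which the leader's rule is followed at settled positions, and no mover stops with $x\leq c$. Suppose that the mover stops at $(c;x,\y)$, and that the profile is followed afterwards.
\begin{itemize}
\item[i)] If he leads and $x\geq\theta(\y)$, the next position is settled, or the game is over, and his payoff is $H_\y(x)$.
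\item[ii)] Otherwise his payoff is at most $\int_{\theta(\y)}^1H_\y(t)\,dt$, and it is strictly less than $\int_\ell^1H_\y(t)\,dt$.
\end{itemize}
\end{lem}

\begin{proof}
Part i) follows from the definitions. In ii) the payoff is $0$ if $x\leq c$, so assume $x>c$. Write $\theta=\theta(\y)$; then $x<\theta$. If $\theta=\max\y$, the next position is settled and has level greater than $x$, so the payoff is again $0$.

Let $\theta>\max\y$. Then $\ell<\theta$, and $H_\y(\theta)=\int_\theta^1H_\y$ by continuity. The mover loses if a rival ever stops, since that rival must be above the bar. He also loses if a rival reaches $(\theta,1]$, since the position is then settled by Lemma \ref{lem:mono}. So he can win only if all the free paths of his rivals miss $(\theta,1]$. His payoff is therefore at most
\[
H_\y(\theta)=\int_\theta^1H_\y<\int_\ell^1H_\y .\qedhere
\]
\end{proof}

By \eqref{eq:guar} and Proposition \ref{prop:end}, every equilibrium satisfies the hypotheses of Lemma \ref{lem:stop}. Comparing ii) with \eqref{eq:guar} gives the following.

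\begin{cor}\label{cor:behind}
In every equilibrium the mover spins unless he leads and $x\geq\theta(\y)$. In particular, nobody ever stops from behind.
\end{cor}

\section{The equilibrium}

It remains to decide what a leader does when $\theta(\y)\leq x<\theta^+(\y)$. Let $\mathcal T$ be the set of Borel functions $\tau$, on lists of length less than $n$, such that $\theta\leq\tau\leq\theta^+$ and $\tau(\emptyset)=\theta(\emptyset)$. Let $\pi_\tau$ be the profile in which the mover stops if and only if he leads and $x\geq\tau(\y)$. It satisfies the hypotheses of Lemma \ref{lem:stop}.

Let $C_\tau(x,\y)$ be the payoff of a leading mover who spins, when $\pi_\tau$ is followed afterwards. It does not depend on the bar $c<x$, which plays no role unless he is eliminated. It has the form $\int_x^1L_\tau(t,\y)\,dt$ with $0\leq L_\tau\leq1$, so it is continuous and non-increasing in $x$. Define
\begin{equation}\label{eq:Phi}
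\Phi\tau(\y)=\min\{x\in[\theta(\y),1]:H_\y(x)\geq C_\tau(x,\y)\}.
\end{equation}
Lemma \ref{lem:key} gives $\Phi\tau\leq\theta^+$. Also $C_\tau(x,\emptyset)=\int_x^1w$ for $x\geq\theta(\emptyset)$, so $\Phi\tau(\emptyset)=\theta(\emptyset)$. Thus $\Phi$ maps $\mathcal T$ into itself.

Put $\kappa=w(1/3)\,q(0,1/3)^{n-1}$. By Lemmas \ref{lem:q} and \ref{lem:mono}, for $\y\neq\emptyset$,
\begin{equation}\label{eq:slope}
H_\y(x)-C_\tau(x,\y)-\kappa x\quad\text{is non-decreasing on }[\theta(\y),1].
\end{equation}
Set $\lambda=4en^2/\kappa$, and define the weight
\[
\omega(\y)=\exp\Big(\lambda\sum_j(1-y_j)\Big)\quad(\y\neq\emptyset),\qquad\omega(\emptyset)=0 .
\]
It can only decrease when the list is weakened. A profile is \emph{$\epsilon$-close} to $\pi_\tau$ if it agrees with $\pi_\tau$ after every history, except possibly when the mover leads and $|x-\tau(\y)|\leq\epsilon\,\omega(\y)$.

\begin{lem}\label{lem:stab}
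Let $\sigma$ be $\epsilon$-close to $\pi_\tau$. If a leading mover spins at $(c;x,\y)$ and $\sigma$ is followed afterwards, his payoff differs from $C_\tau(x,\y)$ by at most $\frac\kappa2\epsilon\,\omega(\y)$.
\end{lem}

\begin{proof}
Call the mover $B$, and run both profiles with the same spins. The difference of payoffs is at most the probability that, under $\pi_\tau$ and before $B$ is eliminated, some leading mover $B'$ meets a position with
\begin{equation}\label{eq:crit}
|x'-\tau(\z')|\leq\epsilon\,\omega(\z'),
\end{equation}
where $x'$ is his total and $\z'$ his list of rivals. Then $x'>x$, so $x'$ was produced by a spin of $B'$ at his previous turn, within this subgame. Let $\z$ be his list of rivals at that turn. Nobody has stopped in the meantime, for otherwise $B'$ would not be above the bar. Hence $\z'$ arises from $\z$ by one spin of each rival.

We take a union bound over all the spins of the subgame. For each of them let $x'$ be the new total of the spinner and $\z$ his list of rivals. Let $\z'$ be the list obtained by applying to each rival his next unused spin, and deleting those who are eliminated. The list $\z$ is weaker than $\y$: if the spinner is not $B$, then $B$, whose total is at least $\max\y$, can take his place in the list.

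Given the past, $x'$ has density at most $1$ and is independent of $\z'$. So \eqref{eq:crit} has conditional probability at most $2\epsilon\,\E\,\omega(\z')$. Since $\omega(\z')=0$ unless some rival survives,
\[
\E\,\omega(\z')\leq\sum_j\Big(\int_{z_j}^1e^{\lambda(1-t)}dt\Big)\prod_{i\neq j}e^{\lambda(1-z_i)}
\leq\frac n\lambda\,\omega(\z)\leq\frac n\lambda\,\omega(\y).
\]
The expected number of spins is at most $en$, and $2en^2/\lambda=\kappa/2$.
\end{proof}

\begin{thm}\label{thm:main}
For every $n\geq2$ and every prize $w$ as in Section 2, the map $\Phi$ has a unique fixed point $\Theta$ in $\mathcal T$. In particular $\theta\leq\Theta\leq\theta^+$. Moreover:
\begin{itemize}
\item[i)] The profile $\pi_\Theta$, in which the mover stops if and only if he leads and $x\geq\Theta(\y)$, is an equilibrium.
\item[ii)] Every equilibrium agrees with $\pi_\Theta$ after every history, except possibly when the mover leads and $x=\Theta(\y)$. All equilibria induce the same distribution of play from the initial position.
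\item[iii)] A player who stops under $\pi_\Theta$ wins with probability $\prod_jq(y_j,x)$, and the leader's rule is followed from then on.
\end{itemize}
\end{thm}

\begin{proof}
Let the distance between $\tau,\tau'\in\mathcal T$ be the least $\epsilon$ with $|\tau-\tau'|\leq\epsilon\,\omega$. This makes $\mathcal T$ a complete metric space. If the distance is $\epsilon$, then $\pi_{\tau'}$ is $\epsilon$-close to $\pi_\tau$. Suppose that $x=\Phi\tau(\y)<x'=\Phi\tau'(\y)$. Then $H_\y(x')=C_{\tau'}(x',\y)$, so \eqref{eq:slope} and Lemma \ref{lem:stab} give
\[
\kappa(x'-x)\leq C_{\tau'}(x',\y)-C_\tau(x',\y)\leq\frac\kappa2\,\epsilon\,\omega(\y).
\]
Thus $\Phi$ is a contraction of ratio $1/2$, and it has a unique fixed point $\Theta$.

i) We check deviations at a single move. A leading mover with $x\geq\theta(\y)$ obtains $H_\y(x)$ by stopping, by Lemma \ref{lem:stop}, and $C_\Theta(x,\y)$ by spinning. By \eqref{eq:Phi}, $\pi_\Theta$ selects the larger. In particular his payoff under $\pi_\Theta$ is at least $H_\y(x)$.

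Every other mover is told to spin. This is optimal if $x\leq c$. If $x>c$, then $\ell\leq\theta(\y)$. Suppose that he lands at $t>\theta(\y)$. Each rival then spins once. If none enters $(t,1]$, the mover leads against a weaker list $\y'$, the pair $(t,\y')$ is safe, and he obtains at least $H_{\y'}(t)$. Averaging over these spins, with the value $0$ if some rival enters $(t,1]$, gives $H_\y(t)$ by Lemma \ref{lem:q}. So spinning is worth at least $\int_{\theta(\y)}^1H_\y$. By Lemma \ref{lem:stop}, stopping is worth no more.

ii) Let $\sigma$ be an equilibrium. By Corollary \ref{cor:behind} it can differ from $\pi_\Theta$ only when the mover leads and $x\geq\theta(\y)$. If $\y=\emptyset$ and $x>\theta(\emptyset)$, then $w(t)>\int_t^1w$ for all $t\geq x$. Each further spin strictly lowers the expected prize, so the mover stops. As $\omega\geq1$ on non-empty lists, $\sigma$ is $1$-close to $\pi_\Theta$. Let $\epsilon$ be the least number for which it is $\epsilon$-close.

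Take a leading mover with $\y\neq\emptyset$, $x\geq\theta(\y)$ and $|x-\Theta(\y)|>\frac\epsilon2\omega(\y)$. By \eqref{eq:Phi} and \eqref{eq:slope}, the difference $H_\y(x)-C_\Theta(x,\y)$ has the sign of $x-\Theta(\y)$, and its modulus exceeds $\frac\kappa2\epsilon\,\omega(\y)$. Under $\sigma$, stopping gives him exactly $H_\y(x)$, by Lemma \ref{lem:stop}. Spinning gives him $C_\Theta(x,\y)$ up to an error of at most $\frac\kappa2\epsilon\,\omega(\y)$, by Lemma \ref{lem:stab}. So he strictly prefers the action of $\pi_\Theta$. Hence $\sigma$ is $\epsilon/2$-close to $\pi_\Theta$, and $\epsilon=0$.

From the initial position, the total of a leading mover always comes from his previous spin. The union bound in the proof of Lemma \ref{lem:stab}, with $\epsilon=0$, shows that a leading mover with $x=\Theta(\y)$ is met with probability zero.

iii) This is Lemma \ref{lem:stop} i).
\end{proof}

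\begin{rem}
The threshold $\Theta(\y)$ depends neither on the totals of the stopped players nor, by uniqueness, on $n$. It is the uniform limit of the iterates $\Phi^k\theta$. For $w\equiv1$, Lemma \ref{lem:mono} gives $\Theta(\y)\leq\max\{\max\y,\theta_{m+2}\}$. So a leader among $N$ active players always stops if his total is one at which the first of $N+1$ players would stop in the sequential game.
\end{rem}

\section{Winning probabilities}

From now on $w\equiv1$. We write $P_n^i$ for the probability that $A_i$ wins in equilibrium.

\subsection{Two players}

For $0\leq y\leq x\leq1$ let
\[
\Delta(x,y)=\sinh(1-x)-1+(3-2x)e^{x-y}-e^{1-y}.
\]

\begin{prop}\label{prop:two}
Against a single active rival, $\Theta(y)=\min\{x\geq y:\Delta(x,y)\leq0\}$. Moreover, $P_2^2=1-P_2^1$ and
\begin{equation}\label{eq:value}
P_2^1=2-\cosh1+\iint_{0<y<x<1}\max\{\Delta(x,y),0\}\sum_{k\geq0}\frac{(xy)^k}{(k!)^2}\Big(1-\frac{y}{k+1}\Big)\,dy\,dx .
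\end{equation}
\end{prop}

\begin{proof}
Let $L(x,y)$ be the winning probability, under the leader's rule, of an active player with total $x$ whose rival has total $y<x$ and is about to move. The rival is eliminated, stays behind, or takes the lead, so
\[
L(x,y)=y+\int_y^xq(z,x)\,dz+\int_x^1\big(1-L(t,x)\big)\,dt .
\]
The first two terms add up to $q(y,x)$. Hence $L(x,y)=q(y,x)+\chi(x)$, where $\chi(x)=e^{1-x}-2+x-\int_x^1\chi$. The solution is $\chi(x)=\cosh(1-x)-1$. An integration now gives
\[
\int_x^1L(t,y)\,dt-q(y,x)=\Delta(x,y).
\]
So $\Delta$ is the gain of a leader who spins instead of stopping, if the leader's rule is followed afterwards. It decreases strictly in $x$. It is non-increasing in $y$, because $(3-2x)e^{x-1}\geq1$.

Let $\tau(y)$ be the threshold in the statement, and $\tau(\emptyset)=0$. Then $\tau\geq\theta$ because $L\geq q$, and $\tau\leq\theta^+$ by Lemma \ref{lem:key}. Suppose that a leader spins and survives at a position with $\Delta\leq0$. The larger and the smaller total can only grow, so $\pi_\tau$ coincides with the leader's rule from then on. Thus $H_y(x)-C_\tau(x,y)=-\Delta(x,y)$ for $x\geq\tau(y)$. Together with \eqref{eq:slope} this gives $\Phi\tau=\tau$.

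Let $V$ be the winning probability of $A_1$ under the leader's rule, as a function of the position. Somebody always wins, under this rule and in equilibrium. After the first round the totals are independent and uniform, so initially $V$ equals
\[
\iint_{y<x}\big(q(y,x)+1-L(x,y)\big)\,dy\,dx=2-\cosh1 .
\]
Along the equilibrium play, the expected increment of $V$ is zero except when a leader spins. It is then $\Delta$ if he is $A_1$, and $-\Delta$ if he is $A_2$. If $\Delta(x,y)>0$, monotonicity shows that nobody stops on the way to that position. By Lemma \ref{lem:q}, after $k+1$ spins of the leading mover the position has density $x^ky^k/(k!)^2$ if he is $A_1$, and $x^ky^{k+1}/(k!(k+1)!)$ if he is $A_2$. Adding up the increments gives \eqref{eq:value}.
\end{proof}

Numerical integration gives $P_2^1\approx0.477$. The leader always stops once his total exceeds the root $0.5803\ldots$ of $\Delta(x,0)=0$. Table \ref{tab:two} shows that the look-ahead threshold $\theta$ is too low.

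\begin{table}[h]
\centering
\caption{Approximate thresholds against one rival with total $y$.}\label{tab:two}
\begin{tabular}{cccccc}
$y$ & $0$ & $0.1$ & $0.2$ & $0.3$ & $0.4$\\\hline
$\theta(y)$ & $0.571$ & $0.523$ & $0.473$ & $0.422$ & $0.400$\\\hline
$\Theta(y)$ & $0.580$ & $0.538$ & $0.496$ & $0.454$ & $0.415$\\\hline
$\theta^+(y)$ & $0.624$ & $0.596$ & $0.571$ & $0.547$ & $0.526$\\\hline
\end{tabular}
\end{table}

\subsection{A guarantee against coalitions}

We call $1-x$ the \emph{room} of a player with total $x$.

\begin{prop}\label{prop:secure}
Each player has a strategy that wins with probability at least
\[
\frac1n-\frac{e}{2n(n+1)}
\]
against every joint strategy of the others.
\end{prop}

\begin{proof}
Let $\mu$ be the least room produced by the first spins of the other players, and $Z\leq\mu$ the least room on their free paths. The player knows $\mu$ at his second turn. (If a rival stops without spinning, the player simulates that spin privately; we may identify the result with the unused spin.) He spins on his first turn and continues until his room is less than $\mu$.

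By Lemma \ref{lem:q}, he stops with a room less than $Z$, and hence wins, with probability $\E[Ze^{1-\mu}]$. His free path attains the least room of all with probability $\E[Ze^{1-Z}]$, which is $1/n$ by symmetry. The difference is at most
\[
e\,\E[Z(\mu-Z)]\leq\frac e4\,\E\mu^2=\frac{e}{2n(n+1)} .\qedhere
\]
\end{proof}

\subsection{Many players}

Put $\Sigma(\y)=\sum_je^{1-y_j}$.

\begin{lem}\label{lem:large}
Let $\y$ have $m\geq1$ entries, and let $x\geq\max\y$ and $a=1-x<1$.
\begin{itemize}
\item[i)] If $(x,\y)$ is safe, then $a\leq\log(1+m)/m$.
\item[ii)] If $h$ is large enough, $\Sigma(\y)\leq0.95h$ and $a\leq(\log h)/h$, then $(x,\y)$ is safe.
\item[iii)] As $m\to\infty$, uniformly in $\y$,
\[
1-\Theta(\y)=\min\Big\{1-\max\y,\ (1+o(1))\frac{\log\Sigma(\y)}{\Sigma(\y)}\Big\}.
\]
\end{itemize}
\end{lem}

\begin{proof}
The formula for $\partial_x\log q$ shows that, on $[x,1]$,
\[
\max\{m,(1-2a)\Sigma(\y)\}\leq(\log H_\y)'\leq\frac{\Sigma(\y)}{1-ea},
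\]
the upper bound being valid for $a<1/e$. If this derivative were a constant $h$, safety would mean $(e^{ha}-1)/h\leq1$, that is, $a\leq\log(1+h)/h$. Comparison gives i) and ii). It also gives the formula in iii) for both $\theta$ and $\theta^+$, since the imaginary rival adds at most $e$ to $\Sigma(\y)\geq m$.
\end{proof}

For $v\geq0$ define
\[
\Lambda(v)=\int_0^v\frac{du}{\lfloor u\rfloor!},\qquad
K(v)=\int_0^{(v-1)_+}\frac{d\Lambda(u)}{\Lambda(u+1)},
\]
and for $0\leq s\leq1$ let
\[
\varphi(s)=\frac1e+\sum_{k\geq0}\frac1{k!}\left(\frac{K(k+s)}{e^2}-\frac1{e\,\Lambda(k+1+s)}\right).
\]
The function $\varphi$ is continuous and strictly increasing, with $\varphi(0)\approx-0.206$ and $\varphi(1)\approx0.149$.

\begin{thm}\label{thm:seats}
For a constant prize, as $n\to\infty$ and uniformly in $1\leq i\leq n$,
\[
P_n^i=\frac1n+\frac{\varphi(i/n)}{n^2}+o(n^{-2}).
\]
\end{thm}

\begin{proof}
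We compare the winner $W$ with the player $J$ whose free path attains the least room. By symmetry, $P(J=i)=1/n$.

Let the $(k+1)$-th turn of $A_j$ take place at time $k+j/n$. Put $\delta=(\log n)^2/n$ and $\beta=(\log n)/(2n)$. Call $j$ a \emph{finalist} if his free path reaches a room less than $\delta$. Let $T_j$ be the time at which it first does so, and $U_j$ that room. By Lemma \ref{lem:q},
\begin{equation}\label{eq:T}
P(T_j=k+j/n)=\delta(1-\delta)^k/k!,
\end{equation}
and, given the times, the $U_j$ are independent and uniform on $(0,\delta)$. Let $F(v)$ be the number of finalists with $T_j<v$, and $F$ their total number.

\emph{Step 1.} With probability $1-O(n^{-4})$ the following hold:
\begin{itemize}
\item[(G1)] $1\leq F\leq3(\log n)^2$.
\item[(G2)] After the first round, the sum of $e^{1-y}$ over the $n$ totals is at most $1.8n$.
\item[(G3)] Nobody stops with a room of $\delta$ or more.
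\end{itemize}
The first two follow from Chernoff bounds, the means being about $e(\log n)^2$ and $(e-1)n$.

For (G3), put $n_0=\lceil2n/\log n\rceil$. By Lemma \ref{lem:large} i), a player who stops with at least $n_0$ active rivals has room less than $\delta$. By Lemma \ref{lem:large} ii) with $h=3N$, a position with $N>n_0$ active players and level at least $1-(\log N)/(3N)$ is settled. After either event the level stays above $1-\delta$, so (G3) holds. If neither occurs, the number of active players takes every value $N\in(n_0,n]$. For each such $N$, the first spin made with $N$ active players must miss an interval of length $(\log N)/(3N)$ within its reach. This has probability at most
\[
\exp\Big(-\sum_{n_0<N\leq n}\frac{\log N}{3N}\Big)=\exp\Big(-\big(\tfrac13+o(1)\big)\log n\,\log\log n\Big).
\]

On (G2), Lemma \ref{lem:large} ii) with $h=2n$ shows that every position after the first round with level at least $1-\beta$ is settled.

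\emph{Step 2.} Let $I$ be the finalist with the least $U_j$, and $U=U_I$. Call a finalist $j$ a \emph{record holder} if $U_j<U_l$ for all other finalists $l$ with $T_l<T_j+1$. Let $\mathcal E_j$ be the event that the next spin of his free path, after time $T_j$, gives a room in $(0,U)$. Define
\[
Y=\sum_{j\text{ record holder}}\one_{\mathcal E_j}\big(\one_{I=i}-\one_{j=i}\big).
\]
We claim that
\begin{equation}\label{eq:Y}
P_n^i-\frac1n=\E Y+o(n^{-2}).
\end{equation}
We always have $|Y|\leq F\leq n$. So it suffices to show that, on (G1)--(G3), the identity $\one_{W=i}-\one_{J=i}=Y$ fails with probability $O(n^{-2.3})$.

Both sides vanish if $i$ is not a finalist. Suppose that he is one, an event of probability at most $e\delta$. Let $X$ count the spins of the free paths that start and end with a room in $(0,\delta)$. We discard three events, each intersected with the assumptions just made:
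\begin{itemize}
\item $U>\beta$. Its probability is at most $e\delta(1-\beta e^{1-\delta})^{n-1}=O(\delta n^{-e/2})$.
\item $X\geq2$. Its probability is at most $e\delta\,(3\delta(\log n)^2)^2$.
\item $X\geq1$, and no first spin gives a room of $\beta$ or less. Its probability is at most $e\delta(1-\beta)^{n-1}\cdot3\delta(\log n)^2=O(n^{-5/2}(\log n)^6)$.
\end{itemize}
Two cases remain. In both, by (G3), every finalist actually reaches his room $U_j$.

If $X=0$, then $J=I$ and $Y=0$. At time $T_I+1$ player $I$ leads at a settled position, because $U\leq\beta$. He stops and wins, so $W=J$.

If $X=1$, the position after the first round is settled, and the leader's rule is followed throughout. Let $j$ be the finalist who has the additional spin counted by $X$. He stops at time $T_j+1$ exactly when he is a record holder. If he is not, every finalist attains the least room of his free path, so $W=J$ and $Y=0$. If he is, then $W=I$, while $J=j$ on $\mathcal E_j$ and $J=I$ otherwise. The identity holds in each case, and \eqref{eq:Y} follows.

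\emph{Step 3.} Given all the $T_j$ and $U_j$, each $\mathcal E_j$ has probability $U$. Given the times, $U$ has mean $\delta/(F+1)$ and is independent of the ranking of the $U_j$, which is uniform. A finalist $j$ is then a record holder with probability $1/F(T_j+1)$. For $j\neq i$, the probability that $j$ is a record holder and $I=i$ is $1/(F\cdot F(T_j+1))$ if $T_j+1<T_i$, and $0$ otherwise. Finally, $I$ is always a record holder. Therefore, when $i$ is a finalist, the mean of $Y$ given the times is
\begin{equation}\label{eq:cond}
\frac{\delta}{F+1}\left[\frac1F\Big(1+\sum_{j:\,T_j+1<T_i}\frac1{F(T_j+1)}\Big)-\frac1{F(T_i+1)}\right].
\end{equation}

Condition on $T_i$, and fix $\epsilon>0$. By \eqref{eq:T}, Chernoff bounds on a finite grid, and monotonicity,
\[
\sup_v\Big|\frac{F(v)}{n\delta}-\Lambda(v)\Big|\leq\epsilon
\]
with probability $1-O(n^{-4})$, uniformly in $i$ and $T_i$. We have $\Lambda(\infty)=e$, and $1/\Lambda(u+1)$ is monotone and at most $1$. So on this event an integration by parts shows that the sum in \eqref{eq:cond} is $K(T_i)+O(\epsilon)$. For large $n$, \eqref{eq:cond} thus equals
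\[
\frac1{n^2\delta}\left[\frac{1+K(T_i)}{e^2}-\frac1{e\,\Lambda(T_i+1)}+O(\epsilon)\right].
\]
Summing against \eqref{eq:T} gives $n^2\,\E Y=\varphi(i/n)+O(\epsilon)+o(1)$. Since $\epsilon$ is arbitrary, \eqref{eq:Y} finishes the proof.
\end{proof}

\begin{rem}
The best seat is better than the worst by a factor $1+(\varphi(1)-\varphi(0)+o(1))/n$, where $\varphi(1)-\varphi(0)\approx0.354$. The sequential game is less fair by at least a logarithmic factor. There the first player wins with probability $e^{\theta_n}\int_{\theta_n}^1q(0,t)^{n-1}dt$ \cite[Lemma 3 and Proposition 4]{Bayon}. The proof of Lemma \ref{lem:large} gives $1-\theta_n\sim(\log n)/(en)$. Since $\partial_tq(0,t)=te^t$ and $q(0,\theta_n)^{n-1}=O(1/n)$, the integral is $(1+O(1/n))/(en)$. His winning probability is therefore
\[
\frac1n-(1+o(1))\frac{\log n}{en^2}.
\]
For large $n$ this is less than what every seat can secure in rotation, even against a coalition.
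\end{rem}

\section{Conclusions and future perspectives}

With uniform spins and bound $1$, the game in rotation has an essentially unique equilibrium for every number of players. A player who is behind always spins, and a leader compares his total with a single threshold. After the first stop, everybody stops as soon as he leads. For a constant prize, rotation reduces the relative handicap of the first seat from order $(\log n)/n$ to order $1/n$.

The following questions remain open.
\begin{enumerate}
\item Against two or more rivals we have determined $\Theta$ as a fixed point, with explicit bounds, but not in closed form. Is there a formula?
\item Is $P_n^1<P_n^2<\dots<P_n^n$ for every $n$? Theorem \ref{thm:seats} orders only seats whose distance is proportional to $n$, for large $n$.
\item If the bound is $M>1$, a rival can become more dangerous as his total grows, and the proof of Lemma \ref{lem:mono} breaks down. Can it then be optimal to stop from behind? The same question arises for other distributions of the spins.
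\item Lemma \ref{lem:key} uses the fact that at most one player stops between two turns of another. For which other orders of play does Theorem \ref{thm:main} hold?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Bayon} L. Bay\'on, P. Fortuny Ayuso, J.M. Grau, A.M. Oller-Marc\'en and M.M. Ruiz. Nash equilibria in the Showcase Showdown game with unlimited spins. \emph{Appl. Math. Comput.} 497 (2025), 129368. arXiv:2504.08822.

\bibitem{Bielecki} A. Bielecki. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{CRS} Y.S. Chow, H. Robbins and D. Siegmund. \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.

\bibitem{Coe} P.R. Coe and W. Butterworth. Optimal stopping in ``The Showcase Showdown''. \emph{Amer. Statist.} 49 (1995), 271--275.

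\bibitem{HeSun} W. He and Y. Sun. Dynamic games with (almost) perfect information. \emph{Theoretical Economics} 15 (2020), 811--859.

\bibitem{Hobson} D. Hobson and J. Liu. A multi-player optimal stopping game based on a spider Brownian motion. arXiv:2607.22416, 2026.

\bibitem{Kaynar} B. Kaynar. Optimal stopping in a stochastic game. \emph{Probab. Engrg. Inform. Sci.} 23 (2009), 51--60.

\bibitem{Mazalov} V. Mazalov and A. Ivashko. Equilibrium in $n$-person game of Showcase Showdown. \emph{Probab. Engrg. Inform. Sci.} 24 (2010), 397--403.

\bibitem{Sakaguchi} M. Sakaguchi. Players' information in two-player games of ``Score Showdown''. \emph{RIMS K\^oky\^uroku} 1477 (2006).

\bibitem{Seregina} T.V. Seregina, A.A. Ivashko and V.V. Mazalov. Optimal stopping strategies in the game ``The Price Is Right''. \emph{Trudy Inst. Mat. Mekh. UrO RAN} 25 (2019), no. 3, 217--231.

\bibitem{Swenson} D. Swenson. Optimal strategy in ``The Price is Right'' Showcase Showdown: a module for students of calculus and probability. \emph{PRIMUS} 25 (2015).

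\bibitem{Tenorio} R. Tenorio and T.N. Cason. To spin or not to spin? Natural and laboratory experiments from The Price is Right. \emph{Econ. J.} 112 (2002), 170--195.

\bibitem{Zhao} M. Zhao. Continuous blackjack: equilibrium, deviation and adaptive strategy. arXiv:2011.10315, 2020.

\end{thebibliography}

\end{document}
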